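# Delayed, Confident, and Rarely Switching: Optimal High-Probability Regret for Allocating Batch Jobs in the Cloud

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud customer can learn which of $n$ allocation policies to use for its batch jobs, even though the payoffs of a job become known only $d$ jobs later. Menache, Shamir and Jain proved that multiplicative weights has total regret $O(\sqrt{dJ\ln(n/\delta)})$ over $J$ jobs with probability $1-\delta$. Their algorithm draws a new policy for every job, so the guarantee does not cover policies that carry state. For payoffs in $[0,1]$ that are fixed in advance, we obtain the same guarantee, up to a universal constant, with only $O(\sqrt{J\ln(n/\delta)/(d+1)})$ changes of policy. Our algorithm knows neither $J$ nor $\delta$. Even without delay, this improves the best previous high-probability bound we know for learning with few changes, replacing $\ln n\cdot\ln(1/\delta)$ by $\ln(n/\delta)$. For $\delta\le 1/10$, we also determine the optimal high-probability regret up to universal constants, for every delay and every budget of changes, and for every charge of at least one per change.

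## 1 Introduction

This paper studies how reliably a customer can learn to allocate cloud resources when feedback is late and changing policy is costly. In the framework of Menache, Shamir and Jain [15], each arriving job is handled by one of $n$ policies for renting on-demand and spot instances. Once the relevant prices are known, at most $d$ jobs later, every policy can be evaluated on that job. The main theorem of [15] states that, with probability $1-\delta$, their algorithm earns at most

$$9\sqrt{2dJ\ln(n/\delta)}$$

less over $J$ jobs than the best policy in hindsight.

That algorithm may change policy on almost every job. This is harmless only if jobs do not interact. A policy that holds reservations, for example, needs time to reach its normal performance, and [15] leaves such stateful settings open.

Learners that change policy rarely are well known [10, 12, 14], but their basic guarantees hold in expectation. A customer lives through a single run, and a rarely changing learner has few independent random choices to average over. The best high-probability result we know is that of Altschuler and Talwar [2]. Without delay, and with $\delta$ given, it bounds both the regret and the number of changes by $O(\sqrt{J\ln n\,\ln(1/\delta)})$.

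We prove three results, all for payoffs in $[0,1]$ fixed in advance. Write $D=d+1$.

1. One algorithm, which knows neither $J$ nor $\delta$, has regret $O(\sqrt{DJ\ln(n/\delta)})$ and makes $O(\sqrt{J\ln(n/\delta)/D})$ changes, with probability $1-\delta$ (Theorem 1). For $d=0$ this improves [2] by a factor of order $\sqrt{\min\{\ln n,\ln(1/\delta)\}}$. It also covers stateful policies with a bounded settling time.

2. For $\delta\le1/10$, the best regret attainable with probability $1-\delta$ and at most $S$ changes, $1\le S\le J$, has order
$$\min\Big\{J,\ \sqrt{DJ\ln n}+\sqrt{\min\{D,J/S\}\,J\ln(1/\delta)}+\frac JS\ln\frac n\delta\Big\}$$
(Theorem 2). Thus delay multiplies the price of confidence in full unless the learner may change policy more than once per $D$ jobs.

3. For $\delta\le 1/10$, we determine the corresponding order when each change is charged $m\ge1$ (Theorem 3).

Our constants are universal and not optimized. The one in Theorem 1 is considerably larger than the one in [15].

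## 2 Background and System Model

**Problem setup.** There are $n\ge2$ policies and a known integer delay $d\ge0$. Policy $\pi$ has payoff $f_j(\pi)\in[0,1]$ on job $j$. The vectors $f_1,f_2,\dots$ are arbitrary but fixed in advance, as they are when jobs and prices do not react to the customer's choices. The learner picks $\pi_j$ using $f_1,\dots,f_{j-D}$ and its own randomness. This is the information pattern of [15], with payoffs indexed by job. The total regret and the number of changes are

$$R_J=\max_\pi\sum_{j=1}^J f_j(\pi)-\sum_{j=1}^J f_j(\pi_j),\qquad N_J=\#\{2\le j\le J:\pi_j\ne\pi_{j-1}\}.$$

Throughout,
$$a=\ln n,\qquad b=\ln(1/\delta),\qquad \ell=a+b.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Budgets and charges.** Let $V$ be the infimum of all $r$ for which some learner always has $N_J\le S$ and satisfies $\Pr(R_J>r)\le\delta$ on every payoff sequence. Let $U$ be the infimum of all $r$ for which some learner satisfies $\Pr(R_J+mN_J>r)\le\delta$ on every payoff sequence. In both definitions the learner may know all the parameters.

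**Stateful policies.** Let $f_j(\pi)$ be the payoff on job $j$ in a simulated run that uses $\pi$ from the start. Say that the system has *settling time* $m$ if two conditions hold. A learner that has used $\pi$ on job $j$ and on the preceding $m$ jobs (or all preceding jobs, if fewer) earns at least $f_j(\pi)$. In every other case it earns at least $0$. This models commitments that expire within $m$ arrivals. A change spoils at most $m$ jobs, so the learner falls short of the best simulated run by at most $R_J+mN_J$.

**Remark.** Some restriction on how payoffs react is necessary. If each job pays $0$ to the previously chosen policy and $1$ to the others, then $R_J\ge J/2-N_J-1$.

## 3 The Online Learning Algorithm

We describe the algorithm, derive three lemmas about it, and then state its guarantee.

**Algorithm Overview.** The algorithm has a parameter $h\ge D$. From $f_1,\dots,f_t$ it computes a *leader* $I_t$, with $I_t=1$ for $t\le0$. It assigns job $j$ to
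$$\pi_j=I_{j-D}.$$
The steps $t=1,2,\dots$ are divided into *periods* of lengths $1,2,4,\dots$, and Algorithm 1 is run afresh in each period. Inside a period we count steps from its start and write $G_t=f_1+\dots+f_t$.

A period consists of *segments*. Each segment follows a perturbed leader [14] with fixed noise. As in [2], the noise is redrawn when the leader has changed too often. Two features remove the loss in [2].

First, a redraw keeps the accumulated payoffs. We compare each segment with a potential that telescopes, so a redraw costs $O(1/\eta)$ rather than $O(\ln n/\eta)$ at step size $\eta$. Second, the permitted number of changes is random. This keeps the comparison accurate at the data-dependent time when a segment ends.

---

**ALGORITHM 1: Leaders for one period**

**Input:** period length $H$, parameter $h$, previous leader $I_0$.

Set $s:=0$. For $k=1,2,\dots$, while $s<H$:

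1. Set $\lambda_k:=\ln n+k$. If $\lambda_k>H/h$, *freeze*: keep the current leader until the period ends, and stop.
2. Set $\eta_k:=\sqrt{\lambda_k/(hH)}$, $\;L_k:=\lceil 4H/\lambda_k\rceil$ and $B_k:=\lceil24\eta_kL_k\rceil$. For $t\ge s$, let $w_t$ be the distribution with $w_t(\pi)\propto e^{\eta_kG_t(\pi)}$.
3. Independently draw $X(1),\dots,X(n)$ from $\mathrm{Exp}(1)$ and $B$ uniformly from $\{1,\dots,B_k\}$. Set $T(\pi):=w_s(\pi)+X(\pi)$. For $t\ge s$, let
$$A_t:=\arg\min_\pi \frac{T(\pi)}{w_t(\pi)},\qquad Y_t:=\min_\pi\frac{T(\pi)}{w_t(\pi)}.$$
4. For $t=s+1,s+2,\dots$, receive $f_t$ and output $I_t:=A_t$. End the segment once $t=\min\{s+L_k,H\}$, or once $A$ has changed $B$ times at steps in $(s,t]$.
5. Set $s:=t$.

---

Ties have probability zero. Each step takes $O(n)$ arithmetic operations. Every segment that is run has $\eta_k\le1$.

**Derivation of the Algorithm.** Fix a period and an integer $1\le J\le H$, and cut the run after step $J$. Define

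$$\widetilde R=\max_\pi G_J(\pi)-\sum_{t=1}^Jf_t(I_t),\qquad \widetilde N=\#\{1\le t\le J:I_t\ne I_{t-1}\}.$$

Let $Y^{(k)}$ be the value of $Y_t$ at the last step of segment $k$ in the cut run. Set $Y^{(k)}=0$ if that segment is not run. The first lemma is deterministic.

**Lemma 1.** *If segments $1,\dots,k^*$ are the segments of the cut run and they cover all $J$ steps, then*
$$\widetilde R\le\frac{\ln n}{\eta_1}+\sum_{k=1}^{k^*}\frac{\ln Y^{(k)}}{\eta_k}.$$

*Proof.* Let $\Psi_\eta(G)=\eta^{-1}\ln\sum_\pi e^{\eta G(\pi)}$. Consider a segment covering $(s,\tau]$, with $\eta=\eta_k$. By the definition of $Y_t$,
$$\Lambda_t:=\max_\pi\Big(G_t(\pi)-\frac{\ln T(\pi)}{\eta}\Big)=\Psi_\eta(G_t)-\frac{\ln Y_t}{\eta}.$$
The maximum is attained at $A_t$, so $\Lambda_t-\Lambda_{t-1}\le f_t(A_t)$. Also $Y_s\ge1$, because $T\ge w_s$. Hence
$$\sum_{t=s+1}^{\tau}f_t(I_t)\ge\Psi_{\eta_k}(G_\tau)-\Psi_{\eta_k}(G_s)-\frac{\ln Y^{(k)}}{\eta_k}.$$
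The quantity $\Psi_\eta(G)$ is nonincreasing in $\eta$, and $\eta_k$ increases with $k$. Summed over the segments, the potential differences are therefore at least
$$\Psi_{\eta_{k^*}}(G_J)-\Psi_{\eta_1}(0)\ge\max_\pi G_J(\pi)-\frac{\ln n}{\eta_1}.\qquad\blacksquare$$

Call a segment *interrupted* if its $B$-th change occurs at or before step $t^*=\min\{s+L_k,J\}$.

**Lemma 2.** *Conditionally on everything before segment $k$, that segment is interrupted with probability at most $1/4$, and $\mathbb E\,e^{Y^{(k)}/2}\le e^2$.*

*Proof.* Under the conditioning, $s$ and all the vectors $w_t$ are deterministic. Write $\eta=\eta_k$. Let $P_0$ be the law under which the $T(\pi)$ are independent $\mathrm{Exp}(1)$ variables. The true law of $T$ has density $e\cdot\mathbf 1\{T\ge w_s\}\le e$ with respect to $P_0$.

Fix $t>s$. Under $P_0$, the variable $Y_t$ is $\mathrm{Exp}(1)$. Given $A_t=i$ and $Y_t=x$, we have $T(i)=xw_t(i)$, and the residuals $T(\pi)-xw_t(\pi)$ for $\pi\ne i$ are independent $\mathrm{Exp}(1)$ variables. If $A_{t-1}\neq i$, then some $\pi\ne i$ satisfies
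$$T(\pi)\le T(i)\frac{w_{t-1}(\pi)}{w_{t-1}(i)}=xw_t(\pi)e^{\eta(f_t(i)-f_t(\pi))}\le xw_t(\pi)e^\eta.$$
By a union bound, this has conditional probability at most $x(e^\eta-1)\le2\eta x$. Returning to the true law, for every function $\varphi\ge0$,
$$\mathbb E\big[\varphi(Y_t)\mathbf 1\{A_t\ne A_{t-1}\}\big]\le2e\eta\int_0^\infty x\varphi(x)e^{-x}\,dx.$$

Given $T$, any particular change is the $B$-th one with probability at most $1/B_k$. We sum over the at most $L_k$ steps and use $2e\eta L_k/B_k\le e/12<1/4$ to get
$$\mathbb E\big[\varphi(Y^{(k)})\mathbf 1\{\text{interrupted}\}\big]\le\frac14\int_0^\infty x\varphi(x)e^{-x}\,dx.$$
The choice $\varphi=1$ proves the first claim. For $\varphi(x)=e^{x/2}$ the right side equals $1$. A segment that is not interrupted ends at the deterministic step $t^*$, and $\mathbb E\,e^{Y_{t^*}/2}\le 2e$ by the density bound. Thus $\mathbb E\,e^{Y^{(k)}/2}\le1+2e\le e^2$. $\blacksquare$

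**Lemma 3.** *Let $\delta\in(0,1)$ and $K=\lceil8\ln(2n/\delta)\rceil$. With probability at least $1-\delta$,*
$$\widetilde R\le7\sqrt{hHK}\qquad\text{and}\qquad\widetilde N\le244\sqrt{HK/h}.$$

*Proof.* Consider two events:

- At most $K/2$ of the first $K$ segments are interrupted. Segments that are not run count as uninterrupted.
- $\sum_{k\le K}Y^{(k)}\le6K$.

By Lemma 2 and the Azuma–Hoeffding inequality, the first fails with probability at most $e^{-K/8}$. By Lemma 2, $\mathbb E\exp(\frac12\sum_{k\le K}Y^{(k)})\le e^{2K}$, so the second fails with probability at most $e^{-K}$. These probabilities sum to at most $\delta$. Assume that both events hold.

Note that $\lambda_K\le2K$. Suppose that $K$ segments were run and the last of them ended before step $J$. Then at least $K/2$ of them would have their full length $L_k\ge2H/K$. Their total length would be at least $H\ge J$, a contradiction. So either at most $K$ segments cover all $J$ steps, or the algorithm freezes at an index $k\le K$.

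*Changes.* A segment that is run has $H/\lambda_k\ge h\ge1$, and so $L_k\le5H/\lambda_k$. Its contribution to $\widetilde N$ is at most
$$B_k+1\le120\sqrt{\frac H{h\lambda_k}}+2\le122\sqrt{\frac{H}{hk}}.$$
Summing over $k\le K$ gives the bound on $\widetilde N$.

*Regret.* If the algorithm freezes at an index $k\le K$, then $H<2hK$, and $\widetilde R\le H\le\sqrt{2hHK}$. Otherwise Lemma 1 applies. Its first term is at most $\sqrt{hHK}$. By the inequality $\ln x\le(3/e)x^{1/3}$ and Hölder's inequality, its second term is at most
$$\frac3e\sqrt{hH}\Big(\sum_{k\le K}k^{-3/4}\Big)^{2/3}\Big(\sum_{k\le K}Y^{(k)}\Big)^{1/3}\le\frac3e\,96^{1/3}\sqrt{hHK}\le6\sqrt{hHK}.\qquad\blacksquare$$

**Theoretical Guarantees.** The next theorem bounds the regret and the number of changes together. With $h=D$ it recovers the rate of [15]. With $h=D+m$ it bounds the shortfall for stateful policies of settling time $m$ by $O(\sqrt{(D+m)J\ln(n/\delta)})$.

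**Theorem 1.** *There is a universal constant $C$ with the following property. Let $n\ge2$, $d\ge0$ and $h\ge D$. For every fixed sequence of payoffs in $[0,1]$, every $J\ge1$ and every $\delta\in(0,1)$, the algorithm satisfies, with probability at least $1-\delta$,*
$$R_J\le C\sqrt{hJ\ln(n/\delta)}\qquad\text{and}\qquad N_J\le C\sqrt{J\ln(n/\delta)/h}.$$

*Proof.* Number the periods backwards by $i=0,1,\dots$, starting from the one that contains step $J$. Period $i$ has length at most $2^{-i}J$. Apply Lemma 3 to it with confidence parameter $2^{-i-1}\delta$, cutting period $0$ at step $J$. Since $\ell\ge\ln2$, the corresponding $K$ is at most $18(i+2)\ell$.

The series $\sum_i2^{-i/2}\sqrt{i+2}$ converges, and the regret on a union of periods is at most the sum of the regrets on them. So with probability at least $1-\delta$, the sequence $I_1,\dots,I_J$ has regret $\widetilde R\lesssim\sqrt{hJ\ell}$ and makes $\widetilde N\lesssim\sqrt{J\ell/h}$ changes.

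The played policy $I_{j-D}$ differs from $I_j$ only if the leader changes at a step in $(j-D,j]$. Each change affects at most $D$ jobs. Therefore $R_J\le\widetilde R+D\widetilde N$ and $N_J\le\widetilde N$. The claim follows because $D\le h$. $\blacksquare$

## 4 Optimal Tradeoffs

We now determine $V$ and $U$.

**Theorem 2 (budget of changes).** *For $n\ge2$, $d\ge0$, integers $1\le S\le J$, and $0<\delta\le1/10$,*
$$V\asymp\min\Big\{J,\ \sqrt{DJ\ln n}+\sqrt{\min\{D,J/S\}\,J\ln(1/\delta)}+\frac JS\ln\frac n\delta\Big\}.$$

**Theorem 3 (charge per change).** *For $n\ge2$, $d\ge0$, $J\ge1$, $m\ge1$ and $0<\delta\le1/10$, let $u_*=(m^2J/\ln(1/\delta))^{1/3}$. Then*
$$U\asymp\min\Big\{J,\ \sqrt{(D+m)J\ln n}+\sqrt{\big(m+\min\{D,u_*\}\big)J\ln(1/\delta)}\Big\}.$$

By Theorem 2, the rate $\sqrt{DJ\ell}$ of [15] is optimal throughout the range $\sqrt{J\ell/D}\le S\le J/D$. With asymptotically fewer changes it cannot be attained, unless it is already of order $J$. So the number of changes in Theorem 1 is optimal too.

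By Theorem 3, with $h=D+m$ our algorithm is optimal up to a constant whenever $J\ge D^3b/m^2$. Below that horizon, the confidence term involves $\sqrt{u_*Jb}=(mb)^{1/3}J^{2/3}$.

### 4.1 Upper Bounds

When many changes are affordable, we use a batched form of the interleaving method of Weinberger and Ordentlich [19].

**Lemma 4.** *For every integer $1\le u\le\min\{D,J\}$, some learner always has $N_J<J/u$ and, with probability at least $1-\delta$, has $R_J\le\sqrt{3DJa}+\sqrt{uJb}$.*

*Proof.* Divide the jobs into $M=\lceil J/u\rceil\le2J/u$ consecutive batches of size at most $u$. Use one policy per batch, and divide batch payoffs by $u$. The payoffs of batch $r$ are known when batch $r+D'$ starts, where $D'=1+\lceil d/u\rceil\le3D/u$.

Assign the batches cyclically to $D'$ copies of exponential weights, so that each copy has no delay. A tuned copy with $M'$ rounds has expected regret at most $\sqrt{M'a/2}$ [6, Theorem 2.2]. The copies together have expected regret at most $\sqrt{D'Ma/2}$. Their distributions are deterministic, and we sample from them independently. By Hoeffding's inequality, sampling adds at most $\sqrt{Mb/2}$ with probability $1-\delta$. Multiplying by $u$ proves the lemma. $\blacksquare$

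*Upper bound in Theorem 2.* A constant policy gives $V\le J$. If $S\ge J/D$, apply Lemma 4 with $u=\lceil J/S\rceil$.

Otherwise, run the algorithm of Theorem 1 with $h=\max\{D,C^2J\ell/S^2\}$, and stop changing policy after $S$ changes. On the event of Theorem 1 this restriction has no effect, and $R_J\le C\sqrt{DJ\ell}+C^2J\ell/S$. $\blacksquare$

*Upper bound in Theorem 3.* A constant policy gives $U\le J$, which suffices if $mb>J$. So assume $mb\le J$, which implies $m\le u_*\le J/b$.

If $u_*\ge D$, apply Theorem 1 with $h=D+m$. Otherwise apply Lemma 4 with $u=\lceil u_*\rceil$, and note that $mN_J\le mJ/u_*=\sqrt{u_*Jb}$. $\blacksquare$

### 4.2 Lower Bounds

Assume $\delta\le1/10$. Let $\xi_1,\dots,\xi_M$ be independent uniform signs, and let each $y_r\in[-1,1]$ be a function of $\xi_1,\dots,\xi_{r-1}$. For $1\le k\le M$, split the first $k\lfloor M/k\rfloor$ indices into groups $\Gamma_1,\dots,\Gamma_k$ of equal size. Define

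$$Z_k=\sum_{i=1}^k\Big(\Big|\sum_{r\in\Gamma_i}\xi_r\Big|-\sum_{r\in\Gamma_i}y_r\xi_r\Big),\qquad Q=\#\{r:|y_r|<1\}.$$

Finally, let $\beta=\min\{M,b\}$ and $\theta=\frac12\sqrt{\beta/M}$.

**Lemma 5.**

*(a)* $\Pr\big(Z_k\ge\sqrt{kM}/20\big)>1/10$.

*(b)* $\Pr\big(Z_1+\theta Q\ge\sqrt{\beta M}/160\big)>\delta$.

*Proof.* (a) Let $g=\lfloor M/k\rfloor$. The absolute value of a sum of $g$ signs has mean at least $\sqrt{g/2}$ [18], and hence variance at most $g/2$. The sum of the terms $y_r\xi_r$ has mean zero and variance at most $kg$. Thus
$$\mathbb EZ_k\ge\mu:=k\sqrt{g/2}\ge\tfrac12\sqrt{kM},\qquad \operatorname{Var}Z_k\le(1+2^{-1/2})^2kg\le3kg.$$
Cantelli's inequality gives
$$\Pr(Z_k\ge\mu/10)\ge\frac{0.81\mu^2}{0.81\mu^2+3kg}\ge\frac{0.405}{3.405}>\frac1{10}.$$

(b) If $\beta\le64$, use (a) with $k=1$. Otherwise let $\epsilon_r=\operatorname{sgn}(y_r)\xi_r$, with $\operatorname{sgn}(0)=1$. These are independent uniform signs, and $y_r$ is a function of $\epsilon_1,\dots,\epsilon_{r-1}$. Since $Q\ge\sum_r(1-|y_r|)$,
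$$Z_1+\theta Q\ge\theta M-\sum_r|y_r|(\epsilon_r+\theta).$$

Let $P'$ be the law under which the $\epsilon_r$ are independent with mean $-\theta$. Under $P'$, the last sum has mean zero and variance at most $M$. With $P'$-probability at least $3/4$, the right side is therefore at least $\theta M-2\sqrt M\ge\sqrt{\beta M}/4$.

Under the uniform law, the density of $P'$ has second moment $(1+\theta^2)^M\le e^{\beta/4}$. By Cauchy–Schwarz, the same event has uniform probability at least $\frac9{16}e^{-\beta/4}>e^{-\beta}\ge\delta$. $\blacksquare$

**The payoff sequences.** We use random sequences whose law does not depend on the learner. By averaging, it suffices to consider deterministic learners.

Choose positive integers $u,M,k$ with $uM\le J$ and $k\le\min\{M,\log_2n\}$. Label each policy by a vector $\sigma(\pi)\in\{-1,1\}^k$, so that every vector is used. Divide the first $uM$ jobs into blocks of length $u$. A job in block $r\in\Gamma_i$ has payoffs
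$$f_j(\pi)=\tfrac12\big(1+\sigma_i(\pi)\xi_r\big).$$
All other jobs pay $0$, and we set $y_r=1$ for blocks outside the groups. For the blocks in the groups, we define $y_r$ in one of two ways.

(I) If $u\le D$, no choice in block $r$ depends on $\xi_r$. Let $y_r$ be the average of $\sigma_i(\pi_j)$ over the block. Then
$$R_J=\tfrac u2Z_k\qquad\text{and}\qquad Q\le N_J.$$

(II) For any $u$, let $y_r$ be $\sigma_i(\pi_j)$ for the first job $j$ of the block. Then $Q=0$. Changes inside a block gain at most $u$ in that block, so $R_J\ge\frac u2Z_k-uN_J$.

In case (II), if $a\ge b$, apply Lemma 5(a) with $k=\min\{M,\lfloor\log_2n\rfloor\}\ge\min\{M,a/2\}$. If $a<b$, apply Lemma 5(b) with $k=1$. Either way, with probability greater than $\delta$,
$$R_J+uN_J\ge c\,u\sqrt{M\min\{M,\ell\}},\qquad c=1/500.\tag{1}$$

Unless stated otherwise we take $M=\lfloor J/u\rfloor$. Then for every $x>0$,
$$u\sqrt{M\min\{M,x\}}\ge\tfrac12\min\{J,\sqrt{uJx}\}.\tag{2}$$

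It suffices to prove each term of the theorems separately, capped at $J$.

*Lower bound in Theorem 2.* For the first term, use (I) with $u=\min\{D,J\}$ and $k=\min\{M,\lfloor\log_2n\rfloor\}$. Lemma 5(a) and (2) show that, with probability greater than $\delta$,
$$R_J\gtrsim\min\{J,\sqrt{DJa}\}.\tag{3}$$

For the second term, use (I) with $k=1$ and
$$u=\max\big\{1,\min\{D,\lfloor J/(160S)\rfloor\}\big\}\ge\min\{D,J/S\}/320.$$
If $u=1$, then $Q=0$. Otherwise $M\ge160S\ge160Q$. In both cases $\theta Q\le\sqrt{\beta M}/320$. Lemma 5(b) and (2) give $V\gtrsim\min\{J,\sqrt{uJb}\}$.

For the third term, let
$$M=\big\lceil\max\{2S/c,\ 4S^2/(c^2\ell)\}\big\rceil,$$
so that $c\sqrt{M\min\{M,\ell\}}\ge2S$. If $M\le J$, take $u=\lfloor J/M\rfloor$. Then (1) gives
$$V\ge uS\ge\frac{JS}{2M}\gtrsim\min\{J,J\ell/S\}.$$
If $M>J$, then $S\gtrsim\min\{J,\sqrt{J\ell}\}$. In that case $\min\{J,J\ell/S\}\lesssim\min\{J,\sqrt{J\ell}\}$, which the first two terms already cover. $\blacksquare$

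*Lower bound in Theorem 3.* The proof of (3) did not use the budget, so $U\gtrsim\min\{J,\sqrt{DJa}\}$. Next, (1) and (2) with $u=\min\{\lfloor m\rfloor,J\}$ give $U\gtrsim\min\{J,\sqrt{mJ\ell}\}$. This finishes the proof if $mb>J$.

Otherwise $1\le u_*\le J$. Use (I) with $k=1$ and $u=\lfloor\min\{D,u_*\}\rfloor$. Then
$$\frac{u\theta}2\le\frac14\sqrt{\frac{2u^3b}J}\le m,$$
so $R_J+mN_J\ge\frac u2(Z_1+\theta Q)$. Lemma 5(b) and (2) give $U\gtrsim\min\{J,\sqrt{uJb}\}$. $\blacksquare$

## 5 Related literature

Weinberger and Ordentlich [19] determined the optimal expected regret under a fixed delay. Their method with independent sampling gives $O(\sqrt{DJ\ln n}+\sqrt{J\ln(1/\delta)})$, so the upper bound in Theorem 2 is not new at $S=J$. Later work handles variable delays and hints [9, 16, 17, 20], and Cai et al. [5] obtain the optimal leading constant for an unknown horizon without delay. These results do not give high-probability bounds under a limit on policy changes. Our way of charging delay to movement of the leader is a pathwise form of the drift argument in [13].

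Few changes and optimal expected regret are achieved by Kalai and Vempala [14], Geulen, Vöcking and Winkler [10], and Devroye, Lugosi and Neu [8]. The link between changes and bounded memory is discussed in [3, 7]. The closest work to ours is that of Altschuler and Talwar [2], who treat both charges and budgets without delay. Their upper bounds contain the product $\ln n\cdot\ln(1/\delta)$, since each restart pays for learning again. We take from them the idea of redrawing the noise after many changes, and the observation that a change gains at most one block against blockwise constant payoffs.

Several other ingredients are standard. These are the perturbed leader and its one-step inequality [11, 14], the equivalence of Gumbel perturbations with exponential weights (see [1]), and hard instances made of independent two-policy games (see [4]). To our knowledge, the new parts are the telescoping across redraws with a random cap, the resulting bound in Theorem 1, and the tradeoffs in Theorems 2 and 3.

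## 6 Conclusion

For payoffs fixed in advance, the high-probability rate of [15] can be kept while changing policy only $O(\sqrt{J\ln(n/\delta)/D})$ times. This extends the guarantee to stateful policies with a bounded settling time. Our lower bounds show how delay, confidence and policy changes trade against one another, up to universal constants. We have not evaluated the algorithm on job traces. The sharp constants remain open, as do commitments whose effects never expire.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

[2] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *COLT*, 2018.

[3] R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

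[5] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, G. Velegkas, and D. Wang. Prediction with expert advice: Anytime regret with many experts matches the fixed-time constant. arXiv:2609.27206, 2026.

[6] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. In *NIPS*, 2013.

[8] L. Devroye, G. Lugosi, and G. Neu. Random-walk perturbations for online combinatorial optimization. *IEEE Transactions on Information Theory*, 61(7), 2015.

[9] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey. Online learning with optimism and delay. In *ICML*, 2021.

[10] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

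[11] J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3, 1957.

[12] A. György and G. Neu. Near-optimal rates for limited-delay universal lossy source coding. *IEEE Transactions on Information Theory*, 60(5), 2014.

[13] P. Joulani, A. György, and C. Szepesvári. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. In *AAAI*, 2016.

[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[15] I. Menache, O. Shamir, and N. Jain. On-demand, spot, or both: Dynamic resource allocation for executing batch jobs in the cloud. In *ICAC*, 2014.

[16] K. Quanrud and D. Khashabi. Online learning with adversarial delays. In *NIPS*, 2015.

[17] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

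[18] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

[19] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7), 2002.

[20] J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. In *AISTATS*, 2020.
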